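\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\schemerule}{\par\noindent\rule{\columnwidth}{0.4pt}\par}

\title{A Short Proof for the Trace-Based $k$-Server Byzantine-Resistant PIR Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Private Information Retrieval (PIR) from $k$ replicated servers, of which $t$ may collude and $b$ may lie. Suppose that $2b+t<r<k\le q$ and that $r-2b-t$ divides $k-2b-t$. Kruglik, Dau, Kiah and Wang gave a scheme with recovery threshold $r$ that attains the asymptotic capacity with files of $k-2b-t$ symbols of $\FF_q$. We give a short proof of their theorem. Up to known factors, the traces sent by the servers are the values of one explicit polynomial of degree less than $k-2b$, and the file symbols are further values of that polynomial. No dual code or trace-orthogonal basis is needed to recover the file. We also obtain the same parameters from an elementary scheme that uses no field extension.
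\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR), introduced by Chor et al.~\cite{chor}, lets a user download one of $m$ files replicated on $k$ servers without disclosing which one. A scheme is $t$-private if no $t$ servers together learn anything about the index of the file. It is $b$-byzantine resistant if the user obtains the right file even when $b$ servers answer arbitrarily. Its download rate is the size of a file divided by the total size of the answers.

For $2b+t<k$, Banawan and Ulukus~\cite{BU} showed that the best possible rate is
\[
C_m(t,b,k)=\frac{k-2b}{k}\cdot\frac{1-\frac{t}{k-2b}}{1-\left(\frac{t}{k-2b}\right)^m}.
\]
As the number of files grows, this tends to the asymptotic capacity
\begin{equation}\label{capacity}
C(t,b,k)=\frac{k-2b-t}{k}.
\end{equation}

The scheme of~\cite{BU} splits each file into $(k-2b)^m$ pieces. Tajeddine et al.~\cite{TGKFH} reach the rate~\eqref{capacity} with $k-2b-t$ pieces when all $k$ servers respond. The main theorem of Kruglik, Dau, Kiah and Wang~\cite[Theorem~2]{KDKW} combines this rate and file size with a recovery threshold: any $r$ servers suffice if they give longer answers to the same queries. Their scheme $\Pi_2$ requires a base field of size $q\ge k$ and $(r-2b-t)\mid(k-2b-t)$.

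Their proof uses the trace repair method~\cite{GW}, in the forms developed for secret sharing~\cite{DLWX} and for repair with erroneous helpers~\cite{CYB}. It passes to the dual of a Reed--Solomon code and constructs two families of parity checks. One corrects the downloaded traces. The other rebuilds each file symbol, coordinate by coordinate, through a pair of trace-orthogonal bases.

In this paper we prove the same theorem, for the same scheme, by writing the trace of a rational function over a common denominator. The degree of the numerator gives the error correction, and its values at the poles give the file (Theorem~\ref{main}). Clearing a denominator with its conjugates is classical. The idea of viewing downloaded subsymbols as values of a higher-degree polynomial over the base field appears, for different subsymbols, in the fractional decoding of Tamo, Ye and Barg~\cite{TYB}. Our contribution is to exhibit such a polynomial for $\Pi_2$ and to show that it replaces both families of checks.

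Independently of this, Theorem~\ref{base} obtains the parameters of $\Pi_2$ with no field extension, by combining ideas from~\cite{TGKFH,HLKB,JJ}.

\section{Preliminaries}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and let $q$ be a prime power. The trace from $\FF_{q^s}$ to $\FF_q$ is the $\FF_q$-linear map $\Tr(z)=\sum_{e=0}^{s-1}z^{q^e}$. For vectors or arrays of the same shape, $\langle\cdot,\cdot\rangle$ is the sum of the entrywise products. For $p\in\FF_{q^s}[\xi]$, let $p^{[e]}$ be obtained by raising each coefficient of $p$ to the power $q^e$. Thus
\begin{equation}\label{conj}
p^{[e]}(\beta)=p(\beta)^{q^e}\qquad\text{for }\beta\in\FF_q.
\end{equation}
We use three textbook facts.
\begin{enumerate}
\item[F1.] Evaluation at $d$ distinct points is a bijection from the polynomials of degree less than $d$ to the $d$-tuples of values. This applies entrywise to vectors and arrays.
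\item[F2.] A polynomial of degree less than $n-2b$ is determined by its values at $n$ distinct points, even if up to $b$ of them are wrong. Indeed, two candidates agree at $n-2b$ points or more. Any Reed--Solomon decoder finds it.
\item[F3.] If $\alpha$ has a minimal polynomial of degree $s$ over $\FF_q$, then its roots are the $s$ distinct elements $\alpha,\alpha^q,\dots,\alpha^{q^{s-1}}$ \cite[Ch.~2]{LN}.
\end{enumerate}

\subsection{$k$-Server PIR Schemes}
Every server stores the database $\mathbf{x}$, an array whose $m$ rows are the files. The $i$th symbol of file $\iota$ is $x_i^{(\iota)}$. A user who wants file $\iota$ sends one query to each server. Throughout, $t\ge1$, $b\ge0$ and
\[
L\triangleq k-2b-t\ge1.
\]

\begin{definition}[$t$-private $b$-byzantine resistant PIR]\label{pir}
We require the following of a $k$-server scheme.
\begin{enumerate}
\item (\emph{Privacy}) The joint distribution of any $t$ queries does not depend on $\iota$.
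\item (\emph{Correctness}) The user can compute file $\iota$ from the $k$ answers whenever at most $b$ of them, in unknown positions, are wrong.
\end{enumerate}
\end{definition}

\begin{definition}[recovery threshold]
The scheme has recovery threshold $r$ if the answers of any $r$ or more servers also suffice, again with at most $b$ of them wrong.
\end{definition}

As in~\cite{KDKW}, the form of an answer may depend on how many servers are used, while the queries do not. That number is chosen independently of $\iota$.

\subsection{A PIR Scheme over the Base Field}
We begin with the scheme that avoids field extensions. Its queries are those of~\cite{TGKFH} for replicated storage. When fewer servers take part, each of them reuses the first part of its query on several short blocks of the database. Matching the block length to the number of available servers is an idea found in~\cite{HLKB} for secret sharing and in~\cite{JJ} for private reading.

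\schemerule
\noindent\textit{Scheme $\Pi_0$:} PIR over $\FF_q$
\schemerule
Fix distinct $\beta_1,\dots,\beta_k\in\FF_q$. Let $\mathbf{x}\in\FF_q^{m\times L}$, and let $\mathbf{e}_\iota\in\FF_q^m$ be the $\iota$th unit vector.
\begin{itemize}
\item \textit{Query generation algorithm:} The user draws $\mathbf{r}_1,\dots,\mathbf{r}_L\in\FF_q[\xi]^m$ of degree less than $t$, uniformly and independently, and sets
\[
\mathbf{g}_i(\xi)=\mathbf{r}_i(\xi)+\xi^{t+i-1}\mathbf{e}_\iota .
\]
Server $j$ receives $\mathbf{g}_1(\beta_j),\dots,\mathbf{g}_L(\beta_j)$.
\item \textit{Answer generation algorithm:} When $n$ servers are used, the columns of $\mathbf{x}$ are cut, in a fixed way, into $\lceil L/(n-2b-t)\rceil$ blocks of at most $n-2b-t$ columns. For each block $\mathbf{y}=(\mathbf{y}_1,\dots,\mathbf{y}_d)$, server $j$ returns $\phi_{\mathbf{y}}(\beta_j)$, where
\[
\phi_{\mathbf{y}}(\xi)=\sum_{i=1}^{d}\langle\mathbf{g}_i(\xi),\mathbf{y}_i\rangle .
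\]
\item \textit{File retrieval algorithm:} The user decodes each $\phi_{\mathbf{y}}$ and reads off the coefficients of $\xi^t,\dots,\xi^{t+d-1}$.
\end{itemize}
\schemerule

\begin{theorem}\label{base}
Let $2b+t<k\le q$. Scheme $\Pi_0$ is $t$-private and has file size $L\log q$. For every $n$ with $2b+t<n\le k$, the file can be recovered from any $n$ servers, at most $b$ of which lie, by downloading $\lceil L/(n-2b-t)\rceil$ symbols of $\FF_q$ from each. For $n=k$ the rate is~\eqref{capacity}.
\end{theorem}
\begin{proof}
By F1, the values of the $\mathbf{r}_i$ at any $t$ points are jointly uniform. Hence so are any $t$ queries, for every $\iota$. The polynomial $\phi_{\mathbf{y}}$ has degree less than $t+d\le n-2b$, so F2 recovers it. The $\mathbf{r}_i$ affect only its terms of degree less than $t$, so its coefficient of $\xi^{t+i-1}$ is $\langle\mathbf{e}_\iota,\mathbf{y}_i\rangle$. Over all blocks, these coefficients make up file $\iota$. For $n=k$ there is one block, and the rate is $L/k$.
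\end{proof}

\section{Byzantine-Resistant PIR Scheme}
We now turn to the scheme of~\cite{KDKW}. The public data, queries and answers below are theirs. The retrieval step is written in a shorter form, and Remark~\ref{same} checks that it computes the same output as theirs.

\schemerule
\noindent\textit{Scheme $\Pi_2$}~\cite{KDKW}: PIR over $\FF_{q^s}$
\schemerule
Assume that
\begin{equation}\label{params}
2b+t<r<k\le q,\qquad \Delta\triangleq r-2b-t\ \text{ divides }L,
\end{equation}
and put $s=L/\Delta$. Fix points $\beta_1,\dots,\beta_k\in\FF_q$ and $\alpha_1,\dots,\alpha_\Delta,\chi_1,\dots,\chi_t\in\FF_{q^s}$, all distinct, such that the minimal polynomials $f_1,\dots,f_\Delta$ of the $\alpha_i$ over $\FF_q$ are distinct and have degree $s$. Put
\begin{gather*}
P=\prod_{i=1}^{\Delta}(\xi-\alpha_i),\qquad F=\prod_{i=1}^{\Delta}f_i,\qquad G=F/P,\\
w_j=\prod_{\ell\in[k]\setminus\{j\}}(\beta_j-\beta_\ell)^{-1}\in\FF_q .
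\end{gather*}
The database is $\mathbf{x}\in\FF_{q^s}^{m\times\Delta}$. The array $\mathbf{e}_{(\iota,i)}$ has the same shape, with a one in position $(\iota,i)$ and zeros elsewhere.
\begin{itemize}
\item \textit{Query generation algorithm:} The user draws independent uniform arrays $\mathbf{r}^{(1)},\dots,\mathbf{r}^{(t)}\in\FF_{q^s}^{m\times\Delta}$. Let $\mathbf{g}$ be the array-valued polynomial of degree less than $\Delta+t$ with
\[
\mathbf{g}(\alpha_i)=\mathbf{e}_{(\iota,i)},\qquad \mathbf{g}(\chi_h)=\mathbf{r}^{(h)}
\]
for $i\in[\Delta]$ and $h\in[t]$. Server $j$ receives $\mathbf{g}(\beta_j)$.
\item \textit{Answer generation algorithm:} Let $\phi(\xi)=\langle\mathbf{g}(\xi),\mathbf{x}\rangle$. With $r$ servers, server $j$ returns $\phi(\beta_j)\in\FF_{q^s}$. With $k$ servers, it returns
\[
a_j=\Tr\left(\frac{w_j\,\phi(\beta_j)}{P(\beta_j)}\right)\in\FF_q .
\]
\item \textit{File retrieval algorithm:} With $r$ servers, the user decodes $\phi$ and outputs $\phi(\alpha_i)$ for $i\in[\Delta]$. With $k$ servers, the user decodes a polynomial $\psi$ of degree less than $k-2b$ from the values $F(\beta_j)a_j/w_j$ at the points $\beta_j$, and outputs $\psi(\alpha_i)/G(\alpha_i)$ for $i\in[\Delta]$.
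\end{itemize}
\schemerule

The condition $k\le q$ is part of the definition of $\Pi_2$ in~\cite{KDKW}, although the theorem there displays only its consequence $k-2b\le q$. Under~\eqref{params} the required points exist. If $\FF_{q^s}=\FF_q(\gamma)$, then the $q>s\Delta$ elements of $\gamma+\FF_q$ have degree $s\ge2$, and at most $s$ of them share a minimal polynomial. This supplies the $\alpha_i$. There is room for the $\chi_h$ because $q^s\ge2k\ge k+\Delta+t$.

\begin{theorem}[{\cite[Theorem~2]{KDKW}}]\label{main}
Under~\eqref{params}, and for every choice of points as above, $\Pi_2$ is a $k$-server $t$-private $b$-byzantine resistant PIR scheme over $\FF_{q^s}$. It has recovery threshold $r$ and file size $(k-2b-t)\log q$, and its rate with $k$ servers is the asymptotic capacity~\eqref{capacity}.
\end{theorem}
\begin{proof}
\emph{Privacy.} Consider the polynomials of degree less than $\Delta+t$ that take the prescribed values at the $\alpha_i$. By F1, evaluation at any $t$ other points maps them bijectively to the $t$-tuples of arrays. The values of $\mathbf{g}$ at the $\chi_h$ are jointly uniform. Hence so are its values at any $t$ of the $\beta_j$, for every $\iota$.

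\emph{Retrieval from $r$ servers.} We have $\deg\phi<\Delta+t=r-2b$ and $\phi(\alpha_i)=x_i^{(\iota)}$, so F2 gives the file.

\emph{Retrieval from $k$ servers.} By F3, $F=P^{[0]}P^{[1]}\cdots P^{[s-1]}$, and the $s\Delta$ roots of $F$ are distinct. Define the polynomial
\begin{equation}\label{psi}
\psi=\sum_{e=0}^{s-1}\phi^{[e]}\,\frac{F}{P^{[e]}} .
\end{equation}
Its degree is less than $(\Delta+t)+(s-1)\Delta=k-2b$. By~\eqref{conj},
\begin{equation}\label{atbeta}
\psi(\beta_j)=F(\beta_j)\Tr\left(\frac{\phi(\beta_j)}{P(\beta_j)}\right)=\frac{F(\beta_j)\,a_j}{w_j}.
\end{equation}
The user therefore holds $k$ values of $\psi$, at most $b$ of them wrong, and recovers $\psi$ by F2. Every term of~\eqref{psi} with $e\ne0$ is divisible by $P$ and so vanishes at $\alpha_i$. Hence
\begin{equation}\label{atalpha}
\psi(\alpha_i)=G(\alpha_i)\,x_i^{(\iota)} .
\end{equation}
Since $\alpha_i$ is a simple root of $F$, we have $G(\alpha_i)\ne0$, and the output is the file.

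\emph{Size and rate.} A file amounts to $s\Delta=k-2b-t$ symbols of $\FF_q$, and the $k$ servers send one such symbol each.
\end{proof}

Taking $b=0$ gives~\cite[Theorem~1]{KDKW} as well. The next remark is not used in the proof. It serves only to match our retrieval step with the original one.

\begin{remark}\label{same}
The decoder in~\cite{KDKW} first corrects the vector $c_j=F(\beta_j)a_j$ in the code with checks $\sum_j\beta_j^{\nu}c_j=0$, $0\le\nu<2b$. For honest answers, \eqref{atbeta} and Lagrange's formula show that this sum is the coefficient of $\xi^{k-1}$ in $\xi^{\nu}\psi$, which is zero. The code has distance $2b+1$, so the honest $a_j$ are restored.

It then outputs $-\sum_jK_i(\beta_j)a_j$, where $K_i=\sum_{\delta}\theta_\delta H_{i\delta}$. Here $(\theta_\delta)$ and $(\eta_\delta)$ are trace-orthogonal bases, and $H_{i\delta}\in\FF_q[\xi]$ is the multiple of $F/f_i$ of degree less than $s\Delta$ with
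\[
H_{i\delta}(\alpha_i)=\eta_\delta P'(\alpha_i)B(\alpha_i),\qquad B=\prod_{j=1}^k(\xi-\beta_j).
\]
Trace-orthogonality says that the matrices $(\theta_\delta^{q^e})_{e,\delta}$ and $(\eta_\delta^{q^e})_{\delta,e}$ are mutually inverse. So $\sum_\delta\theta_\delta\eta_\delta^{q^e}$ is $1$ for $e=0$ and $0$ for $0<e<s$. Thus $K_i$ equals $P'(\alpha_i)B(\alpha_i)$ at $\alpha_i$ and vanishes at the other roots of $F$. By F1,
\[
K_i=\frac{B(\alpha_i)}{G(\alpha_i)}\cdot\frac{F}{\xi-\alpha_i}.
\]
By~\eqref{atbeta} and Lagrange's formula, the original output is
\[
\frac{B(\alpha_i)}{G(\alpha_i)}\sum_{j=1}^k\frac{w_j\psi(\beta_j)}{\alpha_i-\beta_j}=\frac{\psi(\alpha_i)}{G(\alpha_i)},
\]
which is ours.
\end{remark}

\section{Lower Bound on the File Size}
The file size is shown in~\cite{KDKW} to be optimal within the class defined below. That argument is already a short count, and we include it only for completeness.

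\begin{definition}[balanced, rate-optimal]
A scheme over $\FF_{q^\sigma}$ with recovery threshold $r$ is \emph{balanced} if each of the $k$ servers sends one element of a common subfield $\FF_{q^R}$. It is \emph{rate-optimal} if a file has the size of $\Delta=r-2b-t$ symbols of $\FF_{q^\sigma}$.
\end{definition}

\begin{theorem}[{\cite[Theorem~3]{KDKW}}]
If a balanced rate-optimal scheme over $\FF_{q^\sigma}$ has rate~\eqref{capacity}, then $\Delta\mid L$ and $\sigma\Delta\ge L$.
\end{theorem}
\begin{proof}
The rate is $\sigma\Delta/(kR)=L/k$, so $\sigma\Delta=RL\ge L$. The degree $R$ of a subfield divides $\sigma$, so $L=\Delta\cdot(\sigma/R)$ is a multiple of $\Delta$.
\end{proof}

Scheme $\Pi_2$ has $\sigma=s$, $R=1$ and $s\Delta=L$, which gives the following.

\begin{corollary}
For fixed $q,k,r,t,b$ satisfying~\eqref{params}, $\Pi_2$ has the least file size among balanced rate-optimal schemes of rate~\eqref{capacity}.
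\end{corollary}

\section{Comparison}
The substance of Theorem~\ref{main} is retrieval from $k$ servers. Table~\ref{steps} compares our proof of that part with the one in~\cite{KDKW}, which is the only earlier proof we know of. That proof also places the scaled traces in a generalized Reed--Solomon code. It does so through parity checks, which do not identify the encoded polynomial, so extracting the file takes a second argument. Formula~\eqref{psi} identifies the polynomial, and extraction becomes a substitution.

\begin{table}[ht]
\caption{Retrieval from $k$ servers in the two proofs}\label{steps}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
Step & Proof in~\cite{KDKW} & This paper\\ \hline
Main object & dual code of length $k+\Delta$ & polynomial~\eqref{psi}\\ \hline
Errors & $2b$ parity checks & $\deg\psi<k-2b$\\ \hline
File & $s\Delta$ further checks and & substitution~\eqref{atalpha}\\
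 & two trace-orthogonal bases & \\ \hline
\end{tabular}
\end{table}

Fractional decoding~\cite{TYB} does not give Theorem~\ref{main} directly. It recovers the whole of $\phi$, which takes $s(\Delta+t)+2b$ answers in $\FF_q$, whereas only $k=s\Delta+t+2b$ are available.

Under~\eqref{params}, schemes $\Pi_0$ and $\Pi_2$ have identical sizes when counted in symbols of $\FF_q$. A file has $L$ symbols and a query has $mL$. An answer has one symbol with $k$ servers and $s$ symbols with $r$ servers. Without the divisibility condition, $\Pi_0$ keeps its file size, its rate with $k$ servers and its recovery threshold, with $\lceil L/\Delta\rceil$ in place of $s$. In both schemes the servers must be told which form of answer to send. The universal schemes of~\cite{BR,ZT}, designed for honest but slow servers, avoid this requirement.

\section{Conclusion}
The byzantine resistance of the trace-based scheme of~\cite{KDKW} and the recovery of the file both follow from the single polynomial~\eqref{psi}. The same parameters are also attainable over the base field by reusing one query on several blocks. As in~\cite{KDKW}, the rate is optimal only in the limit of many files, and the file size is shown to be optimal only among balanced rate-optimal schemes.

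\end{document}
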